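\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Iin}{I_{\rm in}}
\newcommand{\Iout}{I_{\rm out}}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\Large Sparse Portfolio Selection from a Fixed Universe:\\ \vspace{0.1in}
A Quadratic Law for Gaussian Forecasts}\\
\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
A sparse portfolio model chooses $K$ stocks out of $n$ after the return forecast is seen. We ask how many stocks must be chosen beforehand to do equally well. For every fixed covariance matrix and every Gaussian forecast, we prove that a universe of at most $16K^2(1+\log(n/K))$ stocks suffices: the Markowitz portfolio on this universe, with short sales allowed, has at least the expected mean-variance utility of the best $K$-stock portfolio chosen from the whole market. The exponent $2$ cannot be lowered. For every $\varepsilon>0$, all large $K$ and all $n\ge K^{C(\varepsilon)}$, some market requires $K^{2-\varepsilon}(\log n)/16$ stocks. The worst-case order is exactly $K^2\log n$ when $K$ is large and $\log n\ge K^\delta$ for a fixed $\delta>0$. The extremal markets are built from expanding hash functions and are ill-conditioned. If the correlation matrix has smallest eigenvalue $\rho$, then $O(K(1+\log(n/K))/\rho^2)$ stocks suffice, and a swap algorithm finds a universe of this size that earns a fraction $1-\varepsilon$ of the benchmark in time polynomial in $n$, $1/\rho$ and $\log(1/\varepsilon)$.

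\section{Introduction}

The mean-variance model of Markowitz \cite{Markowitz} turns a return forecast and a covariance matrix into a portfolio. That portfolio generally holds every stock on offer, which makes it expensive to set up and to monitor. Two remedies are well established. One imposes a cardinality constraint and solves a mixed-integer program \cite{Bienstock,BCW}. The other adds a penalty that promotes sparsity, such as the $\ell_1$-norm \cite{Brodie}.

Chen, Li, Tolman, Wang and Ye \cite{CLTWY} use an $\ell_p$ quasi-norm as the penalty and bound the number of stocks in every second-order KKT point. They observe that the same few companies lead their portfolios over a range of return targets, and they close with a dynamic model for estimates that change over time. These two remarks point to a question that a sparsity bound does not answer. When the forecast moves, a rule that holds only $K$ stocks at a time may pass through all $n$ of them. Its user must then be ready to trade the whole market, and much of the simplicity that motivated sparsity is lost. Is there a short list of stocks, fixed before the forecast is seen, that does as well?

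Several lines of work come close to this question. Mutual fund theorems \cite{Tobin,Ross} replace the market by a few fixed portfolios, but those portfolios are dense. Screening and dimension reduction methods \cite{Wada,Cheng} discard stocks from one given instance of the cardinality constrained problem. Simultaneous sparse approximation and dictionary selection \cite{TGS,DasKempe} look for one set of variables that serves many targets, and compare it with the best common set. The closest work compares linear and nonlinear approximation of random vectors in an orthonormal basis \cite{CohenDales,MZ,LT}, which corresponds to uncorrelated stocks. We know of no earlier bound that holds for every covariance matrix, and of no earlier lower bound above the order $K\log(n/K)$ that uncorrelated stocks give.

Our objective is to find the worst-case length of the list. We keep the covariance matrix fixed, take the forecast to be Gaussian, measure performance by expected mean-variance utility, and allow short sales within the list. Write $h=K(1+\log(n/K))$. Our contributions in this setting are:
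\begin{description}
\item{\rm (i)} a sparse fund theorem, by which every $K$-sparse rule is matched by linear combinations of at most $16h$ of its own portfolios, so that $16Kh$ stocks suffice with no loss of expected utility;
\item{\rm (ii)} markets, for large $K$, that require $K^{2-\varepsilon}(\log n)/16$ stocks once $n\ge K^{C(\varepsilon)}$, and order $K^2\log n$ stocks once $\log n\ge K^\delta$;
\item{\rm (iii)} a bound of $\lceil 64h/\rho^2\rceil$ stocks when the correlation matrix has smallest eigenvalue $\rho$, with an algorithm that attains a fraction $1-\varepsilon$ of the benchmark in time polynomial in $n$, $1/\rho$ and $\log(1/\varepsilon)$.
\end{description}

The proofs use known tools. The upper bound combines volume sampling \cite{DRVW,GS,BBC} with the principle that a selection among few alternatives can be only weakly correlated with the data (see \cite{RussoZou}). The lower bound encodes local assignments by signed weights with consistent marginals, as in hardness proofs for lattice problems \cite{ABSS,DKRS}. It combines this encoding with tree hashing \cite{WC} and unique-neighbor expansion \cite{SS}, which here act as a rank condenser in the sense of \cite{FG}. The algorithm follows the exchange methods of \cite{SSZ,AS} for a single deterministic target.

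Section 2 sets up the models. Section 3 states the two bounds, interprets them and gives toy examples. Section 4 treats the computation of a universe, and Section 5 discusses applications and limitations. The bounds are proved in Appendix I and the algorithm is analyzed in Appendix II.

\section{The Related Models}

A \emph{market} of $n$ stocks consists of a positive definite covariance matrix $Q\in\R^{n\times n}$ and a random forecast $c\in\R^n$ with finite second moments. The utility of a portfolio $x$ is
\begin{equation}\label{eq:u}
u(x)=2c^Tx-x^TQx,
\end{equation}
which is $-2$ times the Lagrangian Markowitz objective of \cite{CLTWY}. A cash account absorbs the unused budget unless we say otherwise. We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $[n]$ for $\{1,\dots,n\}$ and $\log$ for the natural logarithm. Throughout, $1\le K\le n$ and
\[
h=K\big(1+\log(n/K)\big),\qquad\mbox{so that}\qquad h\ge K\quad\mbox{and}\quad h\ge\log\binom nK .
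\]

The cardinality constrained portfolio selection (CCPS) model is solved after $c$ is observed. Its expected value is our benchmark:
\begin{equation}\label{eq:ccps}
G_K=\E\max\{u(x):\ \|x\|_0\le K\}.
\end{equation}
More generally, a \emph{$K$-sparse rule} is a square-integrable random portfolio $x$, defined on the same probability space as $c$, that always has at most $K$ nonzero entries. Its value is $W(x)=\E\,u(x)$. The optimizer in \eqref{eq:ccps} is a rule of value $G_K$. Another example is a measurable choice of second-order KKT point of the no-shorting $\ell_{1/2}$ model, whose support size is bounded independently of $c$ by \cite[Theorem 1]{CLTWY}.

In the fixed-universe model, the weights respond to the forecast but the available instruments do not. For a deterministic linear or affine subspace $\mathcal M\subseteq\R^n$, put
\[
F(\mathcal M)=\E\max\{u(x):\ x\in\mathcal M\}.
\]
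For a \emph{universe} $U\subseteq[n]$, let $\R^U$ be the space of portfolios supported on $U$, and put
\[
F(U)=F(\R^U)=\E\,\big[c_U^TQ_{UU}^{-1}c_U\big].
\]
This is the expected squared Sharpe ratio of the best portfolio on $U$. The universe may depend on $Q$ and on the law of $c$. We define $N^*(K,n)$ as the least $N$ such that every market of $n$ stocks with a Gaussian forecast has a universe with $|U|\le N$ and $F(U)\ge G_K$. Gaussian vectors may have any mean and a singular covariance.

The upper bound needs less than normality. We call the forecast \emph{$\sigma$-subgaussian}, where $\sigma\ge1$, if $c=\mu+B\zeta$ with $\mu$ and $B$ deterministic and
\begin{equation}\label{eq:subg}
\E\zeta=0,\qquad \E\zeta\zeta^T=I,\qquad \E\exp(w^T\zeta)\le\exp(\sigma^2\|w\|^2/2)\quad\mbox{for all }w .
\end{equation}
Every Gaussian forecast is $1$-subgaussian.

\section{Fixed-Universe Portfolio Theory}

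\subsection{Bounds on the Size of a Universe}

We begin with the sparse fund theorem. Its funds are realizations of the rule, that is, deterministic portfolios that the rule holds in some scenarios.

\begin{theorem}\label{thm:upper}
Let the forecast be $\sigma$-subgaussian, let $x$ be any $K$-sparse rule, and put $r=\lfloor8\sigma^2h\rfloor$. Then the following statements hold.
\begin{description}
\item{\rm (i)} There are $2r$ realizations of $x$ whose linear span $\mathcal M$ satisfies
\[
F(\mathcal M)\ge W(x).
\]
\item{\rm (ii)} For every $m\ge1$ there are $m$ realizations of $x$ whose linear span $\mathcal M$ satisfies
\[
F(\mathcal M)\ge\frac{m}{m+r}\,W(x).
\]
\item{\rm (iii)} If $e^Tx=1$ always, there are $2r+1$ realizations of $x$ whose affine hull $\mathcal M$ satisfies $F(\mathcal M)\ge W(x)$.
\end{description}
\end{theorem}
\begin{proof} See Appendix I. \end{proof}

The funds in (i) together hold at most $2rK\le16\sigma^2Kh$ stocks. This bound involves neither $Q$ nor the number of factors that drive the forecast. Statement (iii) shows that the budget constraint costs only one more fund.

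Counting $K$ new stocks for every fund looks wasteful, since one expects the funds to overlap or their stocks to be useful separately. The next theorem shows that the count is essentially right.

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$ be an integer, and suppose that $K\ge36^\ell$ and $\log n\ge2K^{1/\ell}\log K$. There is a market of $n$ stocks with a Gaussian forecast, and a $K$-sparse rule $x$ that is always long-only, equally weighted and fully invested, such that
\begin{description}
\item{\rm (i)} $W(x)\ge\frac12F([n])>0$;
\item{\rm (ii)} every universe $U$ satisfies
\[
F(U)\le16\cdot100^\ell\,\frac{|U|}{K^2\log n}\;W(x).
\]
\end{description}
\end{theorem}
\begin{proof} See Appendix I. \end{proof}

The rule in Theorem \ref{thm:lower} obeys the budget and no-shorting constraints, while the fixed universe need obey neither. The lower bound therefore persists when either constraint is imposed. Suitable choices of $\ell$ give the quadratic law.

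\begin{corollary}\label{cor:law}
\begin{description}
\item{\rm (i)} $N^*(K,n)\le16K^2(1+\log(n/K))$ for all $1\le K\le n$.
\item{\rm (ii)} For every $\varepsilon>0$ there is $C$ such that $N^*(K,n)\ge K^{2-\varepsilon}(\log n)/16$ whenever $K\ge C$ and $n\ge K^C$.
\item{\rm (iii)} For every $\delta>0$ there is $C$ such that
\[
C^{-1}K^2\log n\le N^*(K,n)\le16K^2\log n
\]
whenever $K\ge C$ and $\log n\ge K^\delta$.
\end{description}
\end{corollary}
\begin{proof} See Appendix I. \end{proof}

The theorems also describe smaller universes. For a Gaussian forecast and $N\ge K$, Theorem \ref{thm:upper}(ii) with $m=\lfloor N/K\rfloor$ gives at most $N$ stocks that earn a fraction $N/(N+16Kh)$ of $G_K$. In the range of Corollary \ref{cor:law}(iii) and for $K\le N\le K^2\log n$, the worst-case fraction is therefore of order $N/(K^2\log n)$.

\subsection{The Financial Interpretation of $r$}

Decompose the positions of a rule into principal components in the risk metric. Regress the $j$th component on a constant and the forecast factors $\zeta$, and let $\kappa_j\in[0,1]$ be the share of its second moment that is explained. Only the explained part earns expected return. The unexplained part adds risk and earns nothing.

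For the Markowitz rule every $\kappa_j$ equals $1$. For a $K$-sparse rule, Lemma \ref{lem:kappa} below shows that
\[
\sum_j\kappa_j\le r .
\]
A sparse rule can thus follow only $r$ directions of the forecast in total, however many stocks it visits. If it spreads over more directions, it carries unrewarded risk. Replacing the rule by $2r$ funds causes an approximation error, but it also removes that risk, and the proof shows that the saving covers the error.

\subsection{Toy Examples}

First take $Q=I$ and a standard normal $c$. Every $m$-dimensional linear subspace has $F=m$. Form $K$ groups of $\lfloor n/K\rfloor$ stocks and pick the largest $|c_i|$ in each. The usual estimate for a Gaussian maximum shows that $G_K$ is at least a constant times $h$. Hence the number of funds in Theorem \ref{thm:upper}(i) has the right order. In this market each direction of the forecast costs a single stock.

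The second example is only meant as intuition. Let $d$ factors drive the forecast. For each sign pattern $\theta\in\{\pm1\}^d$, create a separate basket of $K$ stocks with large risks that cancel only when the stocks are held equally, leaving the factor exposure $\theta$. A sparse rule buys the basket that matches the signs of the factors. A fixed universe pays $K$ stocks for each direction, but there are only $d=\log_2(n/K)$ directions. Theorem \ref{thm:lower} obtains the features of both examples at once, as Table \ref{tab:toy} shows.

\begin{table}[h]
\centering
\caption{Orders of magnitude in three markets}\label{tab:toy}
\medskip
\begin{tabular}{lccc}
\hline
Market & Directions needed & Stocks per direction & Universe\\
\hline
Uncorrelated stocks & $K\log(n/K)$ & $1$ & $K\log(n/K)$\\
Separate baskets & $\log(n/K)$ & $K$ & $K\log(n/K)$\\
Theorem \ref{thm:lower}, $\ell$ fixed & $K\log n$ & $K$ & $K^2\log n$\\
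\hline
\end{tabular}
\end{table}

Two more examples, both with $Q=I$ and $K=1$, explain the hypotheses of Theorem \ref{thm:upper}. If $c$ is a uniformly random coordinate vector, then $G_1=1$ and $F(U)=|U|/n$. So some assumption on the forecast is needed. Next let $c=L\zeta$ with $\zeta$ standard normal, and require $x\ge0$ and $e^Tx=1$ in the fixed universe as well. The best single stock earns $2L\,\E\max_{i\le n}\zeta_i-1$. A proper universe earns at most $2L\,\E\max_{i<n}\zeta_i$, which is smaller for large $L$. So Theorem \ref{thm:upper}(iii) fails if short sales are forbidden.

\section{Computing a Fixed Universe}

The stocks in Theorem \ref{thm:lower} hedge one another almost perfectly. The quadratic cost disappears when each stock has a fixed share of risk that cannot be hedged. Suppose that
\begin{equation}\label{eq:rho}
Q\succeq\rho\,{\rm Diag}(Q_{11},\dots,Q_{nn}),\qquad 0<\rho\le1 .
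\end{equation}
This holds in a factor model in which a share $\rho$ of every variance is idiosyncratic, whatever the number of factors. An added $\ell_2$ penalty, as in the double regularized model of \cite{CLTWY}, has the same effect.

For a universe $U$, let $x^U$ be the maximizer of $u$ on $\R^U$, and let $\alpha=c-Qx^U$ be the vector of alphas relative to $U$. Define the entry and exit indices
\[
\Iin=\max_{j\notin U}\frac{\E\,\alpha_j^2}{Q_{jj}},\qquad
\Iout=\min_{i\in U}Q_{ii}\,\E\,(x^U_i)^2 .
\]
The exit index is a mean-square analogue of the Relative Sparsity Cost index of \cite{CLTWY}. The \emph{swap algorithm} starts from any universe of $N$ stocks. While $\Iin>8\Iout$, it replaces a stock that attains $\Iout$ by one that attains $\Iin$. Both $x^U$ and $\alpha$ are linear in $c$, so a swap needs only $Q$ and $\E\,cc^T$ and takes $O(n^3)$ arithmetic operations.

\begin{theorem}\label{thm:swap}
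Let the forecast be Gaussian, assume \eqref{eq:rho}, and suppose that $N=\lceil64h/\rho^2\rceil$ is less than $n$. Then the following statements hold.
\begin{description}
\item{\rm (i)} The swap algorithm stops, and its final universe satisfies $F(U)\ge G_K$.
\item{\rm (ii)} For $0<\varepsilon<1$, it reaches a universe with $F(U)\ge(1-\varepsilon)G_K$ within $\lceil16h\rho^{-1}\log(1/\varepsilon)\rceil$ swaps.
\end{description}
\end{theorem}
\begin{proof} See Appendix II. \end{proof}

If $N\ge n$, the whole market is already a universe of the required size. The algorithm never solves the CCPS model against which it is measured. For fixed $\rho$, the first toy example shows that its universe has the optimal order.

\section{Discussions and Conclusions}

\subsection{Sparse Adjustments of Dynamic Portfolios}

The dynamic model of \cite{CLTWY} starts from a given portfolio $a$ and seeks a trade $z$ with $e^Tz=0$ and $\|z\|_0\le K$. We have
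\begin{equation}\label{eq:shift}
u(a+z)=u(a)+2(c-Qa)^Tz-z^TQz ,
\end{equation}
so Theorem \ref{thm:upper} applies to $z$ with the forecast $c-Qa$. For a Gaussian forecast, at most $16h$ self-financing baskets of at most $K$ stocks each can be prepared in advance. Their best combination does at least as well, in expectation, as the best $K$-stock trade. This is a one-period statement, and the combination may create short positions.

\subsection{Linear and Nonlinear Approximation}

Our results are not specific to portfolios. Let $v_1,\dots,v_n$ be any vectors in a Euclidean space, let $\mathcal V_S$ be the span of those indexed by $S$, and let $g$ be Gaussian. Proposition \ref{prop:core} below, applied to $g$ and its best $K$-term approximation, gives
\[
\min_{|U|\le16Kh}\ \E\,{\rm dist}^2(g,\mathcal V_U)\ \le\ \E\min_{|S|\le K}{\rm dist}^2(g,\mathcal V_S).
\]
No incoherence or restricted eigenvalue condition is required. Theorem \ref{thm:lower}, with $v_i$ the columns of $Q^{1/2}$ and $g=Q^{-1/2}c$, shows that the exponent of $K$ is optimal here too.

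\subsection{Conclusions}

With a fixed covariance matrix, Gaussian forecasts and short sales, the freedom to choose $K$ stocks after seeing the forecast is worth at most $O(Kh)$ stocks chosen beforehand. The quadratic dependence on $K$ is necessary in the worst case, and it becomes nearly linear when every stock carries a fixed share of idiosyncratic risk.

These results concern orders of growth. The constants are not optimized, the constant $C$ in Corollary \ref{cor:law}(ii) is exponential in $1/\varepsilon$, and we report no experiments. Theorem \ref{thm:upper} is an existence statement. We do not determine $N^*(K,n)$ when $n$ is a small power of $K$, or the best dependence on $\rho$ in Theorem \ref{thm:swap}.

\section{Appendix}

\subsection{Appendix I: Proofs of the Bounds}

\subsubsection*{The upper bound}

We first prove a statement in Euclidean coordinates. Let $\zeta$ satisfy \eqref{eq:subg}, and let $r=\lfloor8\sigma^2h\rfloor$.

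\begin{proposition}\label{prop:core}
Let $g$ be an affine function of $\zeta$ with values in a Euclidean space. Let $y$ be a square-integrable random vector in that space which always lies in one of at most $\binom nK$ fixed linear subspaces of dimension at most $K$. Put $W=\E[2g^Ty-\|y\|^2]$. For every $m\ge1$ there are $m$ realizations of $y$ such that the orthogonal projection $\Pi$ onto their span satisfies $\E\|\Pi g\|^2\ge\frac m{m+r}W$. For $m=2r$ they can be chosen so that $\E\|\Pi g\|^2\ge W$.
\end{proposition}

Almost surely $y$ lies in the range of $\E yy^T$. We restrict attention to this range and replace $g$ by its projection onto it, which changes neither $W$ nor $\Pi g$. If the range is $\{0\}$ there is nothing to prove. Otherwise we choose orthonormal coordinates in which
\[
\E\,yy^T={\rm Diag}(a_1,\dots,a_D),\qquad a_1\ge\dots\ge a_D>0 .
\]
We need two lemmas.

\begin{lemma}\label{lem:kappa}
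The numbers $\kappa_j=\big((\E y_j)^2+\|\E\,y_j\zeta\|^2\big)/a_j$ satisfy $0\le\kappa_j\le1$ and $\sum_j\kappa_j\le r$.
\end{lemma}
\begin{proof}
The constant $1$ and the coordinates of $\zeta$ are orthonormal in $L^2$, so Bessel's inequality gives $\kappa_j\le1$. The variables $y_j/\sqrt{a_j}$ are also orthonormal, so $\sum_j(\E y_j)^2/a_j\le1$. Put
\[
\chi=\sum_j\frac{\|\E\,y_j\zeta\|^2}{a_j},\qquad
\hat\zeta=\sum_j\frac{y_j}{a_j}\,\E[y_j\zeta].
\]
Then $\E\|\hat\zeta\|^2=\E\,\hat\zeta^T\zeta=\chi$. The vector $\hat\zeta$ is a fixed linear image of $y$. It therefore lies in one of at most $\binom nK$ fixed subspaces of dimension at most $K$, whose orthogonal projections we denote by $P_S$. Thus $\hat\zeta^T\zeta\le\|\hat\zeta\|\max_S\|P_S\zeta\|$, and the Cauchy--Schwarz inequality gives
\[
\chi\le\E\max_S\|P_S\zeta\|^2 .
\]
Let $w$ be a standard normal vector independent of $\zeta$. By \eqref{eq:subg},
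\[
\E\exp\Big(\frac{\|P_S\zeta\|^2}{4\sigma^2}\Big)
=\E\exp\Big(\frac{w^TP_S\zeta}{\sqrt2\,\sigma}\Big)
\le\E\exp\Big(\frac{\|P_Sw\|^2}{4}\Big)\le2^{K/2}.
\]
Summing over $S$ and using Jensen's inequality, we get
\[
\chi\le4\sigma^2\Big(\log\binom nK+\frac K2\log2\Big)\le5.4\,\sigma^2h .
\]
Since $\sigma^2h\ge1$, it follows that $\sum_j\kappa_j\le1+5.4\,\sigma^2h\le8\sigma^2h-1\le r$.
\end{proof}

The second lemma is a form of the volume sampling estimates in \cite{DRVW,GS,BBC}. We include its proof.

\begin{lemma}\label{lem:vol}
Let $0\le q<m\le D$ be integers and $\tau=\frac1{m-q}\sum_{i>q}a_i$. There are $m$ realizations of $y$ such that the projection $\Pi$ onto their span satisfies
\[
\E\|\Pi g\|^2\ge\Phi_\tau:=\sum_j\frac{a_j}{a_j+\tau}\,\E g_j^2 .
\]
\end{lemma}
\begin{proof}
Let $Y$ be the $D\times m$ matrix whose columns $y^1,\dots,y^m$ are independent copies of $y$. For an $m$-subset $I\subseteq[D]$, let $Y_I$ be the submatrix with rows in $I$, and put $a_I=\prod_{i\in I}a_i$. Expanding the determinants shows that $\E[\det Y_I\det Y_J]$ equals $m!\,a_I$ if $I=J$ and $0$ otherwise. These determinants are the coordinates of $y^1\wedge\dots\wedge y^m$.

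Write $S_m$ for the $m$th elementary symmetric polynomial and $a^{(j)}$ for the vector $a$ with entry $j$ deleted. Then $\E\det(Y^TY)=m!\,S_m(a)$. For every fixed $w\in\R^D$,
\begin{align*}
\E\big[\det(Y^TY)\,{\rm dist}^2(w,{\rm range}\,Y)\big]
&=\E\|w\wedge y^1\wedge\dots\wedge y^m\|^2\\
&=m!\sum_Ia_I\sum_{j\notin I}w_j^2=m!\sum_jw_j^2\,S_m(a^{(j)}).
\end{align*}
Reweight the law of $Y$ by the density $\det(Y^TY)/(m!\,S_m(a))$, and let $\Pi$ project onto the range of $Y$. Since $S_m(a)=S_m(a^{(j)})+a_jS_{m-1}(a^{(j)})$, the mean of $\|\Pi w\|^2$ under the new law is
\begin{equation}\label{eq:incl}
\sum_jw_j^2\,\frac{a_jS_{m-1}(a^{(j)})}{a_jS_{m-1}(a^{(j)})+S_m(a^{(j)})}.
\end{equation}
Every $m$-subset of $[D]\setminus\{j\}$ has at least $m-q$ elements larger than $q$. Hence
\[
(m-q)\,S_m(a^{(j)})\le S_{m-1}(a^{(j)})\sum_{i>q}a_i ,
\]
and the $j$th fraction in \eqref{eq:incl} is at least $a_j/(a_j+\tau)$. Integrating over $w$ with the law of $g$ shows that $\E\|\Pi g\|^2$ is at least $\Phi_\tau$ on average over $Y$. The same therefore holds for some realization of $Y$.
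\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:core}.}
If $m\ge D$, choose realizations that span $\R^D$. Then $\Pi=I$, and the claim follows from $2g^Ty-\|y\|^2\le\|g\|^2$.

Now let $m<D$ and put $\gamma_j=\E g_j^2$. The variable $g_j$ is a linear combination of the orthonormal variables $1,\zeta_1,\zeta_2,\dots$ with a coefficient vector of length $\sqrt{\gamma_j}$. So $\E g_jy_j\le\sqrt{\gamma_ja_j\kappa_j}$. For any $\tau>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:W}
W\le2\sum_j\sqrt{\gamma_ja_j\kappa_j}-\sum_ja_j
\le2\sqrt{\Phi_\tau\Psi_\tau}-A\le\frac{\Psi_\tau}{A}\,\Phi_\tau ,
\end{equation}
where $A=\sum_ja_j$ and $\Psi_\tau=\sum_j\kappa_j(a_j+\tau)$.

Apply Lemma \ref{lem:vol} with $q=0$, so that $\tau=A/m$. Lemma \ref{lem:kappa} gives $\Psi_\tau\le A+r\tau=A(m+r)/m$. By \eqref{eq:W}, $\Phi_\tau\ge\frac m{m+r}W$.

If $m=2r$, apply Lemma \ref{lem:vol} with $q=r$ instead, so that $r\tau=\sum_{j>r}a_j$. The $a_j$ are decreasing, so Lemma \ref{lem:kappa} gives
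\[
\Psi_\tau\le\sum_{j\le r}a_j+r\tau=A .
\]
By \eqref{eq:W}, $\Phi_\tau\ge W$.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:upper}.}
Put $y=Q^{1/2}x$ and $g=Q^{-1/2}c$. Then $u(x)=2g^Ty-\|y\|^2$, and $y$ lies in one of the subspaces $Q^{1/2}\R^S$ with $|S|=K$. For a linear subspace $\mathcal M$ we have $F(\mathcal M)=\E\|\Pi g\|^2$, where $\Pi$ projects onto $Q^{1/2}\mathcal M$. Proposition \ref{prop:core} now gives (i) and (ii).

For (iii), fix one realization $x^0$ and put $z=x-x^0$. Then $z$ lies in one of the subspaces $(\R^S+\R x^0)\cap e^\perp$ with $|S|=K$. These have dimension at most $K$, because $e^Tx^0\ne0$. Apply Proposition \ref{prop:core} with $y=Q^{1/2}z$, $g=Q^{-1/2}(c-Qx^0)$ and $m=2r$. By \eqref{eq:shift} with $a=x^0$, the affine hull of $x^0$ and the $2r$ selected realizations of $x$ has $F(\mathcal M)\ge W(x)$.\hfill$\blacksquare$

\subsubsection*{The lower bound}

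Assume the hypotheses of Theorem \ref{thm:lower}, and set
\[
t=\Big\lfloor\frac{K^{1/\ell}}{18}\Big\rfloor,\qquad
s=\Big\lfloor\frac{\log_2n}{2t}\Big\rfloor,\qquad
\Delta=16t,\qquad d=t^{\ell+1}s,\qquad M=\frac{2^{s/2}}{16}.
\]
Since $K^{1/\ell}\ge36$, we have $t\ge2$ and $t\ge K^{1/\ell}/27$. Also $\log_2n/(2t)\ge18\log_2K$. Hence $s\ge12\log_2K\ge16$ and $ts\ge\frac14\log n$. It follows that $2^{s/2}\ge s\,2^{s/4}\ge sK^3$. Each of $16t$, $t^\ell$ and $(8t)^\ell$ is at most $K$, and $27^2/8\le100$. Therefore
\begin{equation}\label{eq:params}
M\ \ge\ d\,(8t)^\ell\ =\ 8^\ell t^{2\ell}\cdot ts\ \ge\ \frac{K^2\log n}{4\cdot100^\ell}.
\end{equation}
Let $\Omega=\{\pm1\}^{ts}$. We call its elements \emph{labels} and write them as $\omega=(\omega_1,\dots,\omega_t)$, with blocks $\omega_b\in\{\pm1\}^s$.

\begin{lemma}\label{lem:hash}
There are maps $\phi_1,\dots,\phi_\Delta:\Omega\to\{\pm1\}^s$ with the following property. Every set $L\subseteq\Omega$ with $|L|\le M$ can be ordered so that, for each $\omega\in L$, at least $\Delta/2$ of the indices $k$ satisfy $\phi_k(\omega)\ne\phi_k(\omega')$ for all later $\omega'\in L$.
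\end{lemma}
\begin{proof}
Choose all values $\phi_k(\omega)$ independently and uniformly. Fix a set $L$ of size $l$, where $1\le l\le M$, and reveal the $16tl$ values on $L$ one at a time. Call a value a \emph{repeat} if it equals an earlier value of the same map. Given the past, this has probability at most $M2^{-s}$. So the probability of $4tl$ or more repeats is at most
\[
2^{16tl}\,(M2^{-s})^{4tl}=2^{-2tsl}.
\]
There are at most $2^{tsl}$ sets of size $l$, and $\sum_{l\ge1}2^{-tsl}<1$. We can therefore fix maps for which every such $L$ has fewer than $4tl$ repeats.

A class of $v\ge2$ labels with the same value under one map produces $v-1\ge v/2$ repeats. So there are fewer than $8tl=\Delta l/2$ pairs $(k,\omega)$ in which $\omega$ shares its $\phi_k$-value with another label of $L$. Some $\omega$ is thus alone in its class for at least $\Delta/2$ indices $k$. Put it first, and order $L\setminus\{\omega\}$ by induction.
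\end{proof}

\noindent{\bf The stocks.}
For $0\le j\le\ell$, a \emph{sector of level $j$} is a pair of words $(a,\kk)\in[t]^{\ell-j}\times[\Delta]^j$. Concatenation of words is written by juxtaposition, and $\emptyset$ is the empty word. The number of sectors is
\[
K_0=\sum_{j=0}^\ell t^{\ell-j}\Delta^j\le(17t)^\ell\le K .
\]
Each sector contains one stock for every label, and $x(a,\kk;\omega)$ denotes the weight of that stock. This uses $K_02^{ts}\le K\sqrt n\le n$ stocks. The remaining stocks correspond to zero columns in the two matrices that we now define.

The exposure matrix $V:\R^n\to\R^d$ reads the sectors of level $0$:
\[
Vx=K_0\sqrt{2/\pi}\;\Big(\sum_{\omega\in\Omega}x(a,\emptyset;\omega)\,\omega\Big)_{a\in[t]^\ell}.
\]
The hedging matrix $H$ is the matrix of the homogeneous system
\begin{equation}\label{eq:H}
\sum_{\omega:\ \omega_b=\beta}x(a,\kk k;\omega)\ =\sum_{\omega:\ \phi_k(\omega)=\beta}x(ab,\kk;\omega),
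\end{equation}
with one equation for each $0\le j<\ell$, $a\in[t]^{\ell-j-1}$, $\kk\in[\Delta]^j$, $k\in[\Delta]$, $b\in[t]$ and $\beta\in\{\pm1\}^s$.

Every sign pattern $\theta\in\{\pm1\}^d$ has a hedged portfolio of $K_0$ stocks. To build it, cut $\theta$ into $t^\ell$ labels and assign them to the sectors of level $0$. Inductively, give the sector $(a,\kk k)$ the label whose $b$th block is the image under $\phi_k$ of the label of $(ab,\kk)$. Let $x^\theta$ put weight $1/K_0$ on the stock with the assigned label in each sector. Then
\begin{equation}\label{eq:honest}
Hx^\theta=0,\qquad Vx^\theta=\sqrt{2/\pi}\;\theta .
\end{equation}
The next lemma is the key step. It shows that a fixed universe pays $(8t)^\ell$ stocks for every dimension of hedged exposure, whatever the signs and sizes of its weights.

\begin{lemma}\label{lem:rank}
For $U\subseteq[n]$, let $Z=\{x\in\R^U:Hx=0\}$. Then $\dim VZ\le|U|/(8t)^\ell$.
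\end{lemma}
\begin{proof}
If $|U|>M$, the right side exceeds $d$ by \eqref{eq:params}. So assume $|U|\le M$. For $\kk\in[\Delta]^j$, let $U_\kk$ be the set of stocks of $U$ in the sectors $(a,\kk)$, $a\in[t]^{\ell-j}$. Let $Z_\kk$ be the coordinate projection of $Z$ onto $U_\kk$. We claim that for $j<\ell$,
\begin{equation}\label{eq:grow}
\sum_{k=1}^\Delta\dim Z_{\kk k}\ \ge\ \frac\Delta2\,\dim Z_\kk .
\end{equation}

For $z\in Z_\kk$, extended by zero, define
\[
(T_kz)(a,\beta)=\sum_{\omega:\ \phi_k(\omega)=\beta}z(a,\kk;\omega),\qquad a\in[t]^{\ell-j},\quad\beta\in\{\pm1\}^s .
\]
If $z$ is the projection of $x\in Z$, then \eqref{eq:H} expresses $T_kz$ as a fixed linear function of the projection of $x$ onto $U_{\kk k}$. Hence $\dim T_kZ_\kk\le\dim Z_{\kk k}$.

Order $U_\kk$ sector by sector, using Lemma \ref{lem:hash} within each sector. Call a stock \emph{good for $k$} if no later stock of $U$ in its sector has the same $\phi_k$-value. Every stock of $U_\kk$ is good for at least $\Delta/2$ indices. By Gaussian elimination, $Z_\kk$ has a basis $(z^i)_{i\in P}$, with $P\subseteq U_\kk$, such that $z^i$ equals $1$ at the stock $i$ and vanishes at all earlier stocks. Let $P_k$ be the set of stocks in $P$ that are good for $k$.

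Consider $i=(a,\kk;\omega)\in P_k$. The coordinate $(a,\phi_k(\omega))$ of $T_kz$ is the sum of the entry of $z$ at $i$ and its entries at some earlier stocks. It equals $1$ for $z=z^i$, and it equals $0$ for $z=z^{i'}$ with $i'$ later than $i$. The vectors $T_kz^i$, $i\in P_k$, thus contain a triangular submatrix with unit diagonal, and they are linearly independent. Therefore $\dim Z_{\kk k}\ge|P_k|$. Since $\sum_k|P_k|\ge\Delta|P|/2$, this proves \eqref{eq:grow}.

We now apply \eqref{eq:grow} at each of the $\ell$ levels. The sets $U_\kk$ with $\kk\in[\Delta]^\ell$ are disjoint, so
\[
(8t)^\ell\dim Z_\emptyset\le\sum_{\kk\in[\Delta]^\ell}\dim Z_\kk\le\sum_{\kk\in[\Delta]^\ell}|U_\kk|\le|U| .
\]
Finally, $V$ reads only level $0$, so $\dim VZ\le\dim Z_\emptyset$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}.}
For each $U$, let $\Pi_U$ be the orthogonal projection of $\R^d$ onto the space $VZ$ of Lemma \ref{lem:rank}. On $\R^U$, the map $(I-\Pi_U)V$ vanishes on the kernel of $H$, so it factors through $H$. There are finitely many universes. Hence there is a constant $C_0$ such that
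\[
\|(I-\Pi_U)Vx\|\le C_0\|Hx\|\qquad\mbox{for all $U$ and all }x\in\R^U .
\]
Choose $0<\eta\le1$ with $\eta C_0^2d\le(8t)^{-\ell}$. Let $\zeta$ be a standard normal vector in $\R^d$, and define the market
\[
Q=V^TV+\eta^{-1}H^TH+\eta I,\qquad c=V^T\zeta .
\]
Its utility is $u(x)=2\zeta^TVx-\|Vx\|^2-\eta^{-1}\|Hx\|^2-\eta\|x\|^2$.

Take the rule $x=x^\theta$ with $\theta={\rm sign}(\zeta)$. By \eqref{eq:honest}, $\E|\zeta_i|=\sqrt{2/\pi}$ and $K_0\ge32$,
\[
W(x)=\frac{2d}\pi-\frac\eta{K_0}\ge\frac d2 .
\]
Every portfolio has $u\le\|\zeta\|^2$, so $W(x)\le F([n])\le d$. This proves (i).

For $z\in\R^U$, split $Vz$ into $\Pi_UVz$ and $(I-\Pi_U)Vz$ to obtain
\[
u(z)\le\|\Pi_U\zeta\|^2+2C_0\|\zeta\|\,\|Hz\|-\eta^{-1}\|Hz\|^2\le\|\Pi_U\zeta\|^2+\eta C_0^2\|\zeta\|^2 .
\]
We have $F(\emptyset)=0$. For nonempty $U$, Lemma \ref{lem:rank} gives
\[
F(U)\le\frac{|U|+1}{(8t)^\ell}\le\frac{2|U|}{(8t)^\ell}\le\frac{4|U|}{d\,(8t)^\ell}\,W(x).
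\]
Together with \eqref{eq:params}, this proves (ii).\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:law}.}
Break ties in \eqref{eq:ccps} by a fixed order on the supports. The resulting optimizer satisfies $x^TQx\le c^TQ^{-1}c$, so it is a $K$-sparse rule. Apply Theorem \ref{thm:upper}(i) with $\sigma=1$, and let $U$ be the union of the supports of the funds. This gives (i).

Since $G_K\ge W(x)>0$, Theorem \ref{thm:lower} gives
\[
N^*(K,n)\ge\frac{K^2\log n}{16\cdot100^\ell}
\]
under its hypotheses. For (ii) we may assume $\varepsilon\le1$. Put $b=100^{1/\varepsilon}$, $C=2b^2$ and $\ell=\lfloor\log K/\log b\rfloor$. For $K\ge C$ we have $\ell\ge1$, $b\le K^{1/\ell}\le b^2$ and $100^\ell\le K^\varepsilon$. The hypotheses then hold whenever $n\ge K^C$.

For (iii), take $\ell=\lceil2/\delta\rceil$. For large $K$ we have $K\ge36^\ell$ and $2K^{1/\ell}\log K\le K^\delta$, so the hypotheses hold again. The upper bound follows from (i), because $1+\log(n/K)\le\log n$ for $K\ge3$.\hfill$\blacksquare$

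\subsection{Appendix II: The Polynomial Time Swap Algorithm}

Rescaling the stocks changes none of $F$, $G_K$, $\Iin$ and $\Iout$. We therefore assume that $Q_{ii}=1$ for all $i$, so that $Q\succeq\rho I$. The optimality of $x^U$ gives $\alpha_i=0$ for $i\in U$, and for every $x$,
\begin{equation}\label{eq:taylor}
u(x)-u(x^U)=2\alpha^T(x-x^U)-(x-x^U)^TQ(x-x^U).
\end{equation}
All coordinates of $\alpha$ and $x^U$ are Gaussian. We use two facts about a Gaussian variable $X$ with arbitrary mean:
\begin{equation}\label{eq:gauss}
\E\exp(X^2/4)\le2\quad\mbox{if }\E X^2\le1,\qquad\qquad
\E\min(X^2,6)\ge\frac78\quad\mbox{if }\E X^2\ge1 .
\end{equation}
If $X$ has mean $\nu$ and variance $v$, the first expectation equals $(1-v/2)^{-1/2}\exp(\nu^2/(4-2v))$. This is at most $\sqrt2\exp(1/4)<2$ when $\nu^2+v\le1$. For the second fact we may assume $\E X^2=1$. It then follows from $\min(X^2,6)\ge X^2-X^4/24$ and $\E X^4\le3$.

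\begin{lemma}\label{lem:gap}
If $16K\le|U|=N<n$, then
\[
G_K-F(U)\le\frac{4h}\rho\,\Iin-\frac{\rho N}2\,\Iout .
\]
\end{lemma}
\begin{proof}
Let $x$ be the optimizer in \eqref{eq:ccps}, and let $S$ be a random set of exactly $K$ stocks that contains its support. By \eqref{eq:taylor} and $Q\succeq\rho I$,
\begin{align*}
u(x)-u(x^U)&\le\sum_{j\in S\setminus U}(2\alpha_jx_j-\rho x_j^2)-\rho\sum_{i\in U\setminus S}(x_i^U)^2\\
&\le\frac1\rho\sum_{j\in S}\alpha_j^2-\rho\sum_{i\in U\setminus S}(x_i^U)^2 .
\end{align*}
If $\Iin>0$, Jensen's inequality and \eqref{eq:gauss} give
\[
\exp\Big(\frac1{4K\Iin}\,\E\sum_{j\in S}\alpha_j^2\Big)\le\frac1K\sum_{j=1}^n\E\exp\Big(\frac{\alpha_j^2}{4\Iin}\Big)\le\frac{2n}K .
\]
Hence $\E\sum_{j\in S}\alpha_j^2\le4h\Iin$, which is also true when $\Iin=0$. Moreover, by \eqref{eq:gauss},
\[
\E\sum_{i\in U\setminus S}(x_i^U)^2\ge\sum_{i\in U}\E\min\big((x_i^U)^2,6\Iout\big)-6K\Iout
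\ge\Big(\frac{7N}8-6K\Big)\Iout\ge\frac N2\,\Iout .
\]
Substituting these two estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
Each swap increases $F$ by more than $\Iin/4$.
\end{lemma}
\begin{proof}
Suppose that stock $i$ leaves and stock $j$ enters. Obtain $x'$ from $x^U$ by setting entry $i$ to $0$ and entry $j$ to $\alpha_j/2$. Then $x'$ is supported on the new universe. By \eqref{eq:taylor} and $|Q_{ij}|\le1$,
\[
u(x')-u(x^U)\ge\alpha_j^2-2(\alpha_j/2)^2-2(x_i^U)^2 .
\]
The expectation of the right side is $\Iin/2-2\Iout$, which exceeds $\Iin/4$ because $\Iin>8\Iout$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:swap}.}
By Lemma \ref{lem:step}, no universe is visited twice, so the algorithm stops. At that point $\Iin\le8\Iout$. Since $N\ge64h/\rho^2\ge16K$, Lemma \ref{lem:gap} gives
\[
G_K-F(U)\le\Big(\frac{32h}\rho-\frac{\rho N}2\Big)\Iout\le0 ,
\]
which proves (i).

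Lemma \ref{lem:gap} also gives $\Iin\ge\rho\,(G_K-F(U))/(4h)$ at every iteration. By Lemma \ref{lem:step}, the universe $U'$ that follows $U$ satisfies
\[
G_K-F(U')\le\Big(1-\frac\rho{16h}\Big)\big(G_K-F(U)\big).
\]
The initial gap is at most $G_K$. After $\lceil16h\rho^{-1}\log(1/\varepsilon)\rceil$ swaps it is therefore at most $\varepsilon G_K$. If the algorithm stops earlier, (i) applies. This proves (ii).\hfill$\blacksquare$

\end{document}
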